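# Axiomatising strong independence with sets of desirable gambles: a representation and an impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

On finite spaces, one dominance axiom characterises the coherent lower previsions that are envelopes of stochastically independent models. We prove that in general this result has no counterpart for sets of desirable gambles. Fix two finite variables with at least 12 and 6 values. For every $k$ there is a coherent set that agrees, on any $k$ assessments, with some strongly independent model, and yet has no maximal extension in which the first variable is irrelevant to the second. Hence no universal axioms of bounded size characterise strong independence on these spaces. We also give an axiom scheme of unbounded size that is complete on all finite spaces. Finally, we consider fully Archimedean sets, which are determined by their conditional lower previsions. For these, when the first variable has at least five values, one-sided strong independence has universal axioms of bounded size if and only if the second variable is binary.

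**Keywords.** Sets of desirable gambles, strong independence, state independence, dominance, full conditional probabilities, finite axiomatisability.

## 1 Introduction

Strong independence is defined through sensitivity analysis: an imprecise model has this property when it is an envelope of precise independent models [3]. Since Walley's theory [15] is built on dispositions to accept gambles, it is natural to ask which dispositions express it.

For coherent lower previsions on a finite product $\mathcal X_1\times\mathcal X_2$ the answer is known. Write $f^{x_1}$ for $f(x_1,\cdot)$, regarded as a gamble on the product. Then $\underline P$ is a lower envelope of factorising linear previsions if and only if
$$\underline P(g-f)\ge\min_{x_1}\underline P(g-f^{x_1})\quad\text{for all }f,g;$$
see [16] and [10, Proposition 8]. This is a form of the dominance axiom of Galaabaatar and Karni [8]. Nau [11] had obtained a similar representation of continuous preferences from a different axiom.

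Sets of desirable gambles are more expressive, in particular when some events have lower probability zero. Miranda and Zaffalon [10] consider the corresponding condition on a coherent set $\mathcal R$:
$$g-f^{x_1}\in\mathcal R\ \ \forall x_1\in\mathcal X_1\ \Rightarrow\ g-f\in\mathcal R.\tag{D}$$
They show that a set inducing the strong product may violate (D), and that its strictly desirable gambles satisfy it under a positivity assumption. They also propose continuing their study in the language of desirability.

In this language the precise models are the maximal coherent sets. We shall see that a maximal set satisfies (D) exactly when the first variable is irrelevant to the second. So we ask whether (D), or any other axiom, characterises the intersections of such sets. The same question can be put for symmetric notions of independence. Our answers, all for finite spaces, are the following.

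- An infinite scheme of reasoning by cases characterises the intersections of irrelevant maximal sets. Its symmetric version characterises those of independent maximal sets (Theorem 1).
- For fully Archimedean sets, a bounded part of the one-sided scheme suffices if $\mathcal X_2$ is binary, or if all its elements have positive lower probability (Theorem 2).
- If $|\mathcal X_1|\ge5$ and $|\mathcal X_2|\ge3$, no universal axioms of bounded size characterise the one-sided notion, even among fully Archimedean sets (Theorem 3).
- If $|\mathcal X_1|\ge12$ and $|\mathcal X_2|\ge6$, the same holds for every notion between factorisation and one-sided irrelevance. Valid axioms of bounded size cannot even guarantee one irrelevant maximal extension (Theorem 4).

The closest negative results are examples of Seidenfeld, Schervish and Kadane [13] and of Nau [11], which show that particular state-independence axioms are too weak. Ours exclude all universal axioms of bounded size at once. Arguments of this kind go back to Scott and Suppes [12]. Their counterexamples have growing domains, whereas our possibility space stays fixed.

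Independence for non-Archimedean precise models is studied in [1, 9], and for imprecise ones in [4, 6]. De Bock and de Cooman [5] investigate a requirement related to (D) in the richer language of choice functions.

Section 2 collects the notions we need. Section 3 contains the representation theorem, Section 4 the cases where bounded axioms suffice, and Section 5 the impossibility theorems. Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Sets of desirable gambles

Throughout, $\mathcal X_1,\mathcal X_2$ are finite sets with at least two elements, and $\Omega:=\mathcal X_1\times\mathcal X_2$. The sets $\{x_1\}\times\mathcal X_2$ are the *rows*, with indicators $I_{x_1}$; the *columns* and $I_{x_2}$ are defined likewise. Gambles on $\mathcal X_1$ or $\mathcal X_2$ are identified with gambles on $\Omega$. We write $S(f):=\{\omega\in\Omega:f(\omega)\ne0\}$. Conditioning events are always non-empty.

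A set of gambles is *coherent* when it is a convex cone that contains the non-zero non-negative gambles and excludes $0$. A coherent set $\mathcal D$ is *maximal* when it contains $f$ or $-f$ for every $f\neq0$. A superset of a coherent set *avoids partial loss* when $0$ is not a positive linear combination of its elements. This holds if and only if it is included in a maximal set; see for instance [6].

A coherent set $\mathcal R$ induces the conditional lower previsions
$$\underline P_{\mathcal R}(f|B):=\sup\{\mu:I_B(f-\mu)\in\mathcal R\},$$
which satisfy
$$\underline P_{\mathcal R}(f|B)>0\ \Rightarrow\ I_Bf\in\mathcal R\ \Rightarrow\ \underline P_{\mathcal R}(f|B)\ge0.\tag{1}$$
Each $\underline P_{\mathcal R}(\cdot|B)$ is the lower envelope of its credal set $\mathcal M_{\mathcal R}(B)$, the compact convex set of the probabilities on $B$ that dominate it.

Borrowing a term from [16], we call $\mathcal R$ *fully Archimedean* when $\underline P_{\mathcal R}(f|S(f))>0$ for every $f\in\mathcal R$. By (1), such a set is determined by its conditional lower previsions.

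### 2.2 Full conditional probabilities

A *full conditional probability* is a family of linear previsions $\pi(\cdot|B)$ such that $\pi(B|B)=1$ and
$$\pi(I_Af|B)=\pi(f|A)\,\pi(A|B)\quad\text{whenever }\emptyset\ne A\subseteq B.$$
Equivalently, it is given by an ordered partition of $\Omega$ into *layers*, together with positive *weights* on the points. Then $\pi(\cdot|B)$ is proportional to the weights on $B\cap\Lambda$, where $\Lambda$ is the first layer that meets $B$ [2, 9]. We write $\pi(\cdot|x_1)$ for conditioning on a row.

The conditional lower previsions of a maximal set $\mathcal D$ form a full conditional probability $\pi_{\mathcal D}$. Let $\Pi(\mathcal R)$ be the set of those $\pi$ with $\pi(\cdot|B)\in\mathcal M_{\mathcal R}(B)$ for all $B$. It is compact, and it contains $\pi_{\mathcal D}$ for every maximal $\mathcal D\supseteq\mathcal R$.

For a full conditional probability $\pi$, and for a finite non-empty set $\Pi$ of them, define
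$$\mathcal R_\pi:=\{f\ne0:\pi(f|S(f))>0\},\qquad \mathcal R_\Pi:=\bigcap_{\pi\in\Pi}\mathcal R_\pi.$$
Thus $f\in\mathcal R_\pi$ when its weighted sum is positive on the first layer where it does not vanish. It follows that $\mathcal R_\Pi$ is coherent and fully Archimedean, with $\underline P_{\mathcal R_\Pi}(f|B)=\min_{\pi\in\Pi}\pi(f|B)$. In particular,
$$\pi_{\mathcal D}(\cdot|B)\in\operatorname{conv}\{\pi(\cdot|B):\pi\in\Pi\}\quad\text{for every maximal }\mathcal D\supseteq\mathcal R_\Pi.\tag{2}$$

## 3 Envelopes of independent models

Without an Archimedean condition there are several notions of independence even for precise models [1]. We use three.

**Definition 1.** A maximal set $\mathcal D$ is

- *irrelevant* when $I_{x_1}h\in\mathcal D\Leftrightarrow h\in\mathcal D$ for every $x_1$ and every gamble $h$ on $\mathcal X_2$;
- *independent* when this also holds with the variables interchanged;
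- *factorising* when there are real polynomials $p_{x_1}(\tau),q_{x_2}(\tau)$, positive for all small $\tau>0$, such that
$$f\in\mathcal D\iff\sum_{x_1,x_2}f(x_1,x_2)\,p_{x_1}(\tau)\,q_{x_2}(\tau)>0\ \text{ for all small }\tau>0.$$

An *irrelevant*, *independent* or *factorising envelope* is the intersection of a non-empty family of maximal sets of that type. We denote these classes by $\mathbb E^{irr}$, $\mathbb E^{ind}$ and $\mathbb E^{fac}$.

Clearly $\mathbb E^{fac}\subseteq\mathbb E^{ind}\subseteq\mathbb E^{irr}$. Factorising sets are non-Archimedean product measures as in [1, 9], with $\tau$ as the infinitesimal. Irrelevance is the state independence of decision theory when $\mathcal X_1$ is a set of states and $\mathcal X_2$ a set of prizes.

The strong product of [6] is an independent envelope. Indeed, it is an intersection of independent natural extensions of maximal marginals, and every maximal set that includes such an extension is independent.

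**Proposition 1.** *A maximal set satisfies* (D) *if and only if it is irrelevant. Hence every irrelevant envelope satisfies* (D).

*Proof.* Let $\mathcal D$ be irrelevant, and assume the premises of (D). Since $\mathcal D$ orders the gambles totally, there is an $x^*$ with $f^{x^*}-f^{x_1}\in\mathcal D\cup\{0\}$ for all $x_1$. Then
$$g-f=(g-f^{x^*})+\sum_{x_1}I_{x_1}(f^{x^*}-f^{x_1})\in\mathcal D.$$
If $\mathcal D$ is not irrelevant, maximality gives a gamble $h\in\mathcal D$ on $\mathcal X_2$ and an $x^*$ with $f:=-I_{x^*}h\in\mathcal D$. Each $f^{x_1}$ is $0$ or $-h$. Thus $g:=f/2$ satisfies the premises of (D), while $g-f\notin\mathcal D$. Finally, (D) is preserved by intersections. □

We shall build envelopes from full conditional probabilities.

**Definition 2.** A full conditional probability $\pi$ is *irrelevant* when $\pi(h|\{x_1\}\times C)$ does not depend on $x_1$, for every gamble $h$ on $\mathcal X_2$ and every non-empty $C\subseteq\mathcal X_2$.

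It is *factorising* when it has weights of the form $p(x_1)q(x_2)$ with $p,q>0$, and its layers are the level sets of $u(x_1)+v(x_2)$ in increasing order, for some non-negative integer-valued $u,v$.

If $\mathcal D$ is irrelevant, then so is $\pi_{\mathcal D}$. In the other direction we have the following.

**Lemma 1.** *If $\pi$ is irrelevant, then $\mathcal R_\pi\in\mathbb E^{irr}$. If $\pi$ is factorising, then $\mathcal R_\pi\in\mathbb E^{fac}$.*

*Proof.* Let $g\notin\mathcal R_\pi$ be non-zero, and let $\Lambda_g$ be the first layer meeting $S(g)$, so that $\pi(g|\Lambda_g)\le0$. We need a maximal $\mathcal D\supseteq\mathcal R_\pi$ of the right type that excludes $g$.

Assume that $\pi$ is irrelevant. Some row $H^*$ meets $S(g)\cap\Lambda_g$ and satisfies $\pi(g|\Lambda_g\cap H^*)\le0$. Order the rows with $H^*$ first, and order $\mathcal X_2$ arbitrarily. Choose $s\in\{-1,1\}$ so that $sg$ is negative at the first point of $S(g)\cap\Lambda_g\cap H^*$.

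We list linear functionals, layer by layer. For a layer $\Lambda$, first list $\pi(\cdot|\Lambda)$. Then, for each row $H$ that meets $\Lambda$, list $\pi(\cdot|\Lambda\cap H)$, followed by $s$ times the evaluation at each point of $\Lambda\cap H$. Let $\mathcal D$ consist of the gambles whose first non-zero value on this list is positive. It is maximal, includes $\mathcal R_\pi$ and excludes $g$.

For a non-zero $h$ on $\mathcal X_2$, membership of $I_{x_1}h$ is decided by the sign of $\pi(h|\{x_1\}\times S(h))$, where $S(h)$ is now taken in $\mathcal X_2$. If this number is zero, it is decided by the sign of $sh$ at the first point with positive probability given $\{x_1\}\times S(h)$. Neither sign depends on $x_1$. Since $h=\sum_{x_1}I_{x_1}h$, the set $\mathcal D$ is irrelevant.

Assume now that $\pi$ is factorising, and write $\mathcal X_1=\{1,\dots,m\}$, $\mathcal X_2=\{1,\dots,n\}$. Take an integer $d\ge\max\{n,\,3\max u+3,\,3\max v+3\}$. For real vectors $a,b$, put
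$$p_i(\tau):=p(i)\tau^{3u(i)}(1+a_i\tau)+\tau^{di},\qquad q_j(\tau):=q(j)\tau^{3v(j)}(1+b_j\tau)+\tau^{d+j}.$$
The products $p_iq_j$ have distinct degrees, so they are linearly independent and define a maximal factorising set $\mathcal D$. If the first layer $\Lambda$ meeting $S(f)$ has $u+v=w$, then
$$\sum_{i,j}f(i,j)p_i(\tau)q_j(\tau)=\tau^{3w}\Big(\sum_{(i,j)\in\Lambda}f(i,j)p(i)q(j)(1+a_i\tau)(1+b_j\tau)+O(\tau^3)\Big).$$
Hence $\mathcal R_\pi\subseteq\mathcal D$.

Let $G_{ij}:=g(i,j)p(i)q(j)$ on $\Lambda_g$, and $G_{ij}:=0$ elsewhere. To exclude $g$, we make the lowest non-zero coefficient of $\sum G_{ij}(1+a_i\tau)(1+b_j\tau)$ negative. This is automatic if $\sum G_{ij}<0$. Otherwise that sum is zero. If some row or column of $G$ has non-zero sum, let the corresponding entry of $a$ or $b$ have the opposite sign, and set all other entries to zero. If not, choose $G_{ij}\neq0$, put $a_i=1$ and $b_j=-G_{ij}$, and set all other entries to zero. □

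An irrelevant maximal set accepts $h$ in every row, or accepts $-h$ in every row. A gamble that is implied by both alternatives should therefore be accepted without knowing which one holds. The next axiom makes $r$ such distinctions simultaneously.

**Definition 3.** A coherent set $\mathcal R$ satisfies $(\mathrm C_r)$ when the following holds for every gamble $g\ne0$ and all non-zero gambles $h_1,\dots,h_r$ on $\mathcal X_2$: if, for every $\sigma\in\{-1,1\}^r$, the set
$$\mathcal R\cup\{-g\}\cup\{\sigma_jI_{x_1}h_j:x_1\in\mathcal X_1,\ 1\le j\le r\}\tag{3}$$
incurs partial loss, then $g\in\mathcal R$.

In the *symmetric* version, some $h_j$ may be gambles on $\mathcal X_1$; these are multiplied by the indicators of the columns.

**Theorem 1.** *A coherent set is an irrelevant envelope if and only if it satisfies $(\mathrm C_r)$ for every $r$. It is an independent envelope if and only if it satisfies the symmetric version for every $r$.*

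The argument follows the classical criterion for extending a partial order on a group to a total one [7].

*Proof.* Let $\mathcal R$ be an irrelevant envelope and let $g\notin\mathcal R$ be non-zero. Some irrelevant maximal $\mathcal D\supseteq\mathcal R$ contains $-g$. Choosing $\sigma$ with $\sigma_jh_j\in\mathcal D$ places the set (3) inside $\mathcal D$, so it avoids partial loss.

Conversely, assume every $(\mathrm C_r)$, and let $g\notin\mathcal R$ be non-zero. Each finite family of non-zero gambles on $\mathcal X_2$ admits signs for which (3) avoids partial loss. By Tychonoff's theorem, we can choose a sign $\sigma_h$ for every non-zero $h$ so that this holds for all finite families at once. Then some maximal $\mathcal D\supseteq\mathcal R$ contains $-g$ and all the gambles $\sigma_hI_{x_1}h$. It is irrelevant and excludes $g$.

For the symmetric statement, assign signs to the gambles on both spaces. □

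## 4 When a bounded number of cases is enough

Let $n:=|\mathcal X_2|$. The next lemma shows that $(\mathrm C_n)$ spreads the conditional distribution of one row to all the others.

**Lemma 2.** *Let $\mathcal R$ satisfy $(\mathrm C_n)$, and let $Q$ be an extreme point of $\mathcal M_{\mathcal R}(B)$. Assume that there are $x^*\in\mathcal X_1$ and a probability $q$ on $\mathcal X_2$ such that every $\pi\in\Pi(\mathcal R)$ with $\pi(\cdot|B)=Q$ satisfies $\pi(\cdot|x^*)=q$. Then some $\pi\in\Pi(\mathcal R)$ satisfies $\pi(\cdot|B)=Q$ and $\pi(\cdot|x_1)=q$ for every $x_1$.*

*Proof.* Fix $\delta>0$ and put $h_x:=I_x-q(x)+\delta$ for $x\in\mathcal X_2$. For each choice of signs, let
$$\Pi_\sigma:=\{\pi\in\Pi(\mathcal R):\sigma_x\pi(h_x|x_1)\ge0\ \ \forall x,x_1\}.$$
The set $T:=\{\pi(\cdot|B):\pi\in\bigcup_\sigma\Pi_\sigma\}$ is a compact subset of $\mathcal M_{\mathcal R}(B)$.

Suppose that $Q\notin T$. Being extreme, $Q$ is not in the convex hull of $T$ either. By separation there is a gamble $g$, zero outside $B$, with $Q(g)<0$ and $Q'(g)>0$ for all $Q'\in T$. By (1), $g\notin\mathcal R$. Thus $(\mathrm C_n)$ gives a $\sigma$ for which (3) lies in a maximal set $\mathcal D$. But then $\pi_{\mathcal D}\in\Pi_\sigma$ and $\pi_{\mathcal D}(g|B)\le0$, a contradiction.

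Hence $\pi(\cdot|B)=Q$ for some $\sigma$ and some $\pi\in\Pi_\sigma$. Since $\pi(h_x|x^*)=\delta>0$, all the signs are positive. Therefore $\pi(x|x_1)\ge q(x)-\delta$ for all $x,x_1$. Letting $\delta\to0$ and using the compactness of $\Pi(\mathcal R)$ gives the result. □

The assumption on $x^*$ holds, with $q=Q(\cdot|x^*)$, whenever $B$ includes the row of $x^*$ and $Q$ gives that row positive probability.

**Theorem 2.** *Let $\mathcal R$ be a fully Archimedean coherent set.*

(a) *If $\underline P_{\mathcal R}(I_{x_2}|\Omega)>0$ for every $x_2$, then each of the conditions $\mathcal R\in\mathbb E^{fac}$, $\mathcal R\in\mathbb E^{ind}$ and $\mathcal R\in\mathbb E^{irr}$ is equivalent to $(\mathrm C_n)$.*

(b) *If $n=2$, then $\mathcal R\in\mathbb E^{irr}$ is equivalent to $(\mathrm C_2)$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, take a non-zero $g\notin\mathcal R$ and put $S:=S(g)$. We shall find $\pi\in\Pi(\mathcal R)$ with $\pi(g|S)\le0$ that is factorising in case (a) and irrelevant in case (b). Then $g\notin\mathcal R_\pi$, and $\mathcal R\subseteq\mathcal R_\pi$ because $\mathcal R$ is fully Archimedean. So $\mathcal R$ is an intersection of such sets $\mathcal R_\pi$, and Lemma 1 applies.

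(a) Let $B$ be the union of the rows that meet $S$. By (1), some extreme point $Q$ of $\mathcal M_{\mathcal R}(B)$ has $Q(g)\le0$. Lemma 2 gives $\pi\in\Pi(\mathcal R)$ with $\pi(\cdot|B)=Q$ and the same conditional distribution $q$ on every row. Moreover, $q(x_2)=\pi(I_{x_2}|\Omega)>0$ for every $x_2$.

The layers of $\pi$ are therefore unions of rows, with weights proportional to $q$ on each row. Thus $\pi$ is factorising, with $v=0$. Since $S$ meets every row of $B$, we have $\pi(S|B)>0$, whence $\pi(g|S)\le0$.

(b) Take an extreme point $P$ of $\mathcal M_{\mathcal R}(S)$ with $P(g)\le0$. Choose $(x^*,x)$ with $P(x^*,x)>0$, and write $\mathcal X_2=\{x,x'\}$. If $(x^*,x')\in S$, apply Lemma 2 to $S$ and $P$.

Otherwise, put $B:=S\cup\{(x^*,x')\}$. Let $F$ consist of those $Q\in\mathcal M_{\mathcal R}(B)$ whose restriction to $S$ is $\alpha P$ for some $\alpha\ge0$. By (1), every $Q\in\mathcal M_{\mathcal R}(B)$ with $Q(S)>0$ satisfies $Q(\cdot|S)\in\mathcal M_{\mathcal R}(S)$. Since $P$ is extreme, $F$ is a closed face of $\mathcal M_{\mathcal R}(B)$. It lies on a segment parametrised by $\alpha$. There are two possibilities.

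- Some element of $F$ has $\alpha>0$. The element $Q$ with the largest $\alpha$ is then extreme in $\mathcal M_{\mathcal R}(B)$, and we apply Lemma 2 to $B$ and $Q$.
- No element of $F$ has $\alpha>0$. Every $\pi\in\Pi(\mathcal R)$ with $\pi(\cdot|S)=P$ has $\pi(\cdot|B)\in F$, so $\pi(S|B)=0$ and $\pi(x'|x^*)=1$. We apply Lemma 2 to $S$ and $P$, with $q$ concentrated on $x'$.

In every case we obtain $\pi\in\Pi(\mathcal R)$ with $\pi(\cdot|S)=P$ and with $\pi(\cdot|x_1)$ independent of $x_1$. As $\mathcal X_2$ is binary, $\pi$ is irrelevant. □

Neither part requires positive lower probabilities on $\mathcal X_1$.

## 5 The impossibility of bounded axioms

**Definition 4.** Two coherent sets *agree on* a pair $(f,B)$ when they induce the same lower prevision for $f$ given $B$, and $I_Bf$ belongs to both or to neither.

Let $\mathbb E,\mathbb A$ be classes of coherent sets. We call $\mathbb E$ *finitely axiomatisable within* $\mathbb A$ when there is a $k$ with the following property: if $\mathcal R\in\mathbb A$, and for every $k$ pairs some member of $\mathbb E\cap\mathbb A$ agrees with $\mathcal R$ on them, then $\mathcal R\in\mathbb E$.

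This covers every characterisation by universal axioms whose instances each mention at most $k$ desirability statements or conditional lower previsions. Indeed, if $\mathcal R$ violates an instance, so does any set that agrees with it on the pairs involved. There may be infinitely many axioms, and the gambles in an instance may be related in any way.

For example, (D) needs $|\mathcal X_1|+1$ pairs. Axiom $(\mathrm C_r)$ needs $2^r+1$, because each partial loss in (3) can be exhibited with at most one element of the cone $\mathcal R$. Note also that failure within a class $\mathbb A$ implies failure within the class of all coherent sets.

Our constructions use the weight matrices
$$W_z:=\begin{pmatrix}1&z\\ z&z^2\end{pmatrix},\qquad z>0.$$
Irrelevance prevents them from being mixed.

**Lemma 3.** *Let $\pi$ be irrelevant, and let $A\subseteq\mathcal X_1$ and $C=\{c,c'\}\subseteq\mathcal X_2$ be ordered two-element sets with $A\times C\subseteq B$. Suppose that the restriction of $\pi(\cdot|B)$ to $A\times C$ is a non-empty finite sum $\sum_l\lambda_lW_{z_l}$ with all $\lambda_l>0$. Then every $z_l$ equals*
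$$\zeta_\pi(C):=\frac{\pi(I_{c'}|\{x_1\}\times C)}{\pi(I_c|\{x_1\}\times C)},$$
*which does not depend on $x_1$.*

*Proof.* Both rows of the sum are positive, so by irrelevance both are proportional to $(1,\zeta_\pi(C))$. Hence $(\sum\lambda_l)(\sum\lambda_lz_l^2)=(\sum\lambda_lz_l)^2$. By the equality case of the Cauchy–Schwarz inequality the $z_l$ coincide, and their value must be $\zeta_\pi(C)$. □

This already shows that (D) cannot replace $(\mathrm C_n)$ in Theorem 2.

*Example 1.* Let $\mathcal X_2$ be binary, and split a four-element $\mathcal X_1$ into pairs $A_1=\{a,a'\}$ and $A_2$. Let $\pi_{y,z}$ have first layer $\Lambda_1:=A_1\times\mathcal X_2$, with weights $W_y$, and second layer $\Lambda_2:=A_2\times\mathcal X_2$, with weights $W_z$. Let $\mathcal R$ be the intersection of the sets $\mathcal R_{\pi_{y,z}}$ over $y\in\{1,3\}$ and $z\in\{1,2,3\}$.

The gamble equal to $\left(\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right)$ on $\Lambda_2$ and to zero elsewhere has weighted sum $(z-2)^2$, so it is not in $\mathcal R$. By (2) and Lemma 3, every irrelevant maximal extension has $y=z\in\{1,3\}$ and thus contains this gamble. Hence $\mathcal R\notin\mathbb E^{irr}$.

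To verify (D), assume its premises. By Lemma 1 and Proposition 1, each $\mathcal R_{\pi_{z,z}}$ satisfies (D), so $g-f\in\mathcal R_{\pi_{1,1}}\cap\mathcal R_{\pi_{3,3}}$. This gives $g-f\in\mathcal R$ unless $g=f$ on $\Lambda_1$. In that case, the premises for $a$ and $a'$ restrict on $\Lambda_1$ to $I_{a'}h$ and $-I_ah$, where $h:=f^{a'}-f^a$. This forces $h=0$. Every premise then depends only on $x_2$ on $\Lambda_1$, and therefore also belongs to $\mathcal R_{\pi_{2,2}}$. So does $g-f$, and again $g-f\in\mathcal R$. ◊

From now on, fix $k$ and put $N:=2k+3$. The idea is to require one parameter in $\{1,\dots,N\}$ to be even on one layer and odd on another. The next lemma shows that $k$ assessments cannot enforce such requirements.

Given a finite set $\Pi$ of full conditional probabilities and $k$ pairs $(f_s,B_s)$, call a full conditional probability $\rho$ *compatible* when, for every $s$,
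$$\rho(f_s|B_s)\ge\underline P_{\mathcal R_\Pi}(f_s|B_s)\qquad\text{and}\qquad I_{B_s}f_s\in\mathcal R_\Pi\Rightarrow I_{B_s}f_s\in\mathcal R_\rho.$$
Every member of $\Pi$ is compatible.

**Lemma 4.**

(a) *Let $\Pi'$ be a finite set of compatible full conditional probabilities. Assume that for every $\pi\in\Pi$ and every $B$ there is a $\pi'\in\Pi'$ with $\pi'(\cdot|B)=\pi(\cdot|B)$. Then $\mathcal R_{\Pi'}\subseteq\mathcal R_\Pi$, and the two sets agree on the $k$ pairs.*

(b) *Let $\rho_1,\dots,\rho_N$ have the same ordered layers, with weights that are polynomials of degree at most two in the index $t$. Assume that, for each $B$, the relation $\rho_t(\cdot|B)\in\{\pi(\cdot|B):\pi\in\Pi\}$ holds for all even $t$ or for all odd $t$. Then some $\rho_t$ is compatible.*

*Proof.* (a) The assumption gives $\mathcal R_{\Pi'}\subseteq\mathcal R_\Pi$ and $\underline P_{\mathcal R_{\Pi'}}\le\underline P_{\mathcal R_\Pi}$. Compatibility gives the converse relations on the $k$ pairs.

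(b) Compatibility consists of at most $2k$ requirements of the form $\rho(f|B)\ge0$ or $\rho(f|B)>0$, each satisfied throughout $\Pi$. For $\rho_t$, such a requirement reads $\psi(t)\ge0$ or $\psi(t)>0$, where $\psi(t)$ is the weighted sum of $I_Bf$ on the first layer meeting $B$. The polynomial $\psi$ has degree at most two, and the requirement holds for all $t$ of one parity.

If it fails at $t\in\{2,\dots,N-1\}$, it holds at $t-1$ and $t+1$, so $\psi(t)<\psi(t\pm1)$. Then $\psi$ is strictly convex and $t$ is its unique integer minimiser. Each requirement therefore excludes at most one of these $2k+1$ values, and some value remains. □

We begin with the one-sided notion.

**Theorem 3.** *If $|\mathcal X_1|\ge5$ and $|\mathcal X_2|\ge3$, then $\mathbb E^{irr}$ is not finitely axiomatisable within the fully Archimedean sets.*

*Proof.* Split $\mathcal X_1$ into two pairs $A_1,A_2$ and a non-empty remainder $A_3$. Choose distinct $c,c',e\in\mathcal X_2$, and put
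$$C:=\{c,c'\},\qquad\Lambda_i:=A_i\times C,\qquad\Gamma_i:=A_i\times(\mathcal X_2\setminus C),\qquad\Gamma:=\Gamma_1\cup\Gamma_2\cup\Gamma_3.$$
All points of $\Gamma$ will have weight 1. *Parameter $z$* means weights $W_z$ on $\Lambda_1$ or $\Lambda_2$, and weights $(1,z)$ on each row of $\Lambda_3$. For $y,z\in\{1,\dots,N\}$ define:

| Model | Ordered layers | Parameters on $\Lambda_1,\Lambda_2,\Lambda_3$ |
|---|---|---|
| $\pi_z$, $z$ even | $\Lambda_1,\Lambda_3,\Lambda_2,\Gamma$ | $z,z,z$ |
| $\pi_z$, $z$ odd | $\Lambda_2,\Lambda_1,\Lambda_3,\Gamma$ | $z,z,z$ |
| $\rho_{y,z}$ | $\Gamma_1,\Lambda_1,\Gamma_2,\Lambda_2,\Gamma_3,\Lambda_3$ | $y,z,z$ |

Every $\pi_z$ and every $\rho_{t,t}$ is irrelevant. Let $\Pi$ consist of all the $\pi_z$, together with the $\rho_{y,z}$ for $y$ even and $z$ odd. Put $\mathcal R:=\mathcal R_\Pi$.

Fix $k$ pairs. The family $\rho_{t,t}$ satisfies the assumption of Lemma 4(b): use even $t$ if its first layer meeting $B$ is $\Lambda_1$, and odd $t$ otherwise. So some $\rho_{t,t}$ is compatible. Let $\Pi'$ consist of this model and all the $\pi_z$.

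To apply Lemma 4(a), take $\rho_{y,z}\in\Pi$ and consider its first layer meeting $B$. If this is some $\Gamma_i$, then $\rho_{y,z}(\cdot|B)=\rho_{t,t}(\cdot|B)$. If it is $\Lambda_1$, the conditional equals $\pi_y(\cdot|B)$. If it is $\Lambda_2$ or $\Lambda_3$, it equals $\pi_z(\cdot|B)$; in the last case $B\subseteq\Lambda_3$. Thus $\mathcal R$ agrees on the $k$ pairs with $\mathcal R_{\Pi'}$, which is fully Archimedean and, by Lemma 1, an irrelevant envelope.

It remains to show that $\mathcal R\notin\mathbb E^{irr}$. The gamble $g:=I_c-I_e$ is not in $\mathcal R$, because $\rho_{y,z}(g|S(g))=-1$. Suppose that an irrelevant maximal $\mathcal D\supseteq\mathcal R$ excludes $g$. For $i=1,2$ and $\varepsilon>0$, consider the gambles
$$\varepsilon I_{\Lambda_i}-I_{A_{i+1}\times\{e\}},\qquad I_{A_{i+1}\times\{e\}}-I_{A_{i+1}\times\{c\}},\qquad I_{A_{i+1}\times\{c\}}-\tfrac1{N+2}I_{\Lambda_{i+1}}.$$
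The first is in $\mathcal R$, since $\Lambda_i$ precedes $\Gamma_{i+1}$ throughout $\Pi$. The second is in $\mathcal D$ by irrelevance, since $-g\in\mathcal D$. The third is in $\mathcal R$, since no parameter exceeds $N$. Adding them and letting $\varepsilon\to0$ gives
$$\pi_{\mathcal D}(\Lambda_{i+1}|\Lambda_i\cup\Lambda_{i+1})=0.$$
Consequently, the mixture in (2) for $B=\Lambda_i\cup\Lambda_{i+1}$ uses only members of $\Pi$ in which $\Lambda_i$ precedes $\Lambda_{i+1}$. Their parameter on $\Lambda_i$ is even when $i=1$ and odd when $i=2$. By Lemma 3, $\zeta_{\pi_{\mathcal D}}(C)$ is both even and odd, a contradiction. As $k$ was arbitrary, the theorem follows. □

Together with Theorem 2(b), this gives an exact threshold.

**Corollary 1.** *Let $|\mathcal X_1|\ge5$. Then $\mathbb E^{irr}$ is finitely axiomatisable within the fully Archimedean sets if and only if $\mathcal X_2$ is binary.*

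Theorem 3 also has a reading in decision theory. By [16], coherent sets correspond to preferences over horse lotteries with a worst prize, and each comparison is one desirability statement. Take five states and four prizes, including the worst one, and assume no continuity. Then no universal axioms with a bounded number of comparisons characterise the intersections of state-independent total orders.

Our main result applies to all three notions of Definition 1 at once. It uses three pairwise constraints that cannot hold together, a device familiar from Specker [14].

**Theorem 4.** *Let $|\mathcal X_1|\ge12$ and $|\mathcal X_2|\ge6$. For every $k$ there is a fully Archimedean coherent set $\mathcal R$ such that:*

(a) *on any $k$ pairs, $\mathcal R$ agrees with some fully Archimedean factorising envelope that has the same marginals as $\mathcal R$;*

(b) *no irrelevant maximal set includes $\mathcal R$.*

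*Proof.* Choose disjoint pairs $C_1,C_2,C_3\subseteq\mathcal X_2$, and disjoint pairs $A_{ij}\subseteq\mathcal X_1$ for distinct $i,j\in\{1,2,3\}$. These pairs and the remaining singletons are the *blocks*. For $z\in\{1,\dots,N\}^3$, let $p_z$ take the values $(1,z_i)$ on $A_{ij}$, and let $q_z$ take the values $(1,z_i)$ on $C_i$. Both equal 1 on the remaining points.

Define $u$ and $v$, constant on blocks, as in the following table of the sums $u+v$:

| | $C_1$ ($v=0$) | $C_2$ ($v=1$) | $C_3$ ($v=3$) |
|---|---|---|---|
| $A_{21}$ ($u=0$) | 0 | **1** | 3 |
| $A_{12}$ ($u=1$) | **1** | 2 | 4 |
| $A_{31}$ ($u=7$) | 7 | 8 | **10** |
| $A_{13}$ ($u=10$) | **10** | 11 | 13 |
| $A_{32}$ ($u=15$) | 15 | 16 | **18** |
| $A_{23}$ ($u=17$) | 17 | **18** | 20 |

Give the singleton blocks, one at a time, values so large that no further sums coincide. The layers are the level sets of $u+v$, in increasing order. Three of them are
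$$\Lambda_{ij}:=(A_{ij}\times C_i)\cup(A_{ji}\times C_j),\qquad i<j,$$
and each of the others is a product of two blocks.

On any layer, the weights $p_zq_z$ depend on at most two coordinates of $z$, and have degree at most two in each. Attach to the layer a pair $\{i,j\}$ that includes these coordinates. Call $z$ *admissible* for the layer when $z_i+z_j$ is odd.

Let $\Pi$ consist of the full conditional probabilities obtained by choosing, separately on each layer, the weights of an admissible triple. Put $\mathcal R:=\mathcal R_\Pi$. Let $\pi_z$ be the factorising model that uses the same triple $z$ on all layers.

(a) Fix $k$ pairs, and let $\Pi'$ be the set of the compatible $\pi_z$. Fix two coordinates $z_i,z_j$ with odd sum, and let the third be $t$. For each layer, the triple is admissible for all even $t$ or for all odd $t$. By Lemma 4(b), some choice of $t$ gives a member of $\Pi'$.

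Thus the weights of any admissible triple on any one layer are reproduced by a member of $\Pi'$. Since a conditional probability involves only one layer, Lemma 4(a) applies. Hence $\mathcal R_{\Pi'}\subseteq\mathcal R$, and the two sets agree on the $k$ pairs. By Lemma 1, $\mathcal R_{\Pi'}$ is a factorising envelope.

For the marginals, let $h\in\mathcal R$ depend on one variable only. The number $\pi_z(h|S(h))$ depends on at most one coordinate of $z$, namely that of the first block of this variable on which $h$ does not vanish. It is positive whenever $z$ is admissible for the first layer meeting $S(h)$. Every value of a single coordinate occurs in such a triple, so it is positive for every $z$. Therefore $h\in\mathcal R_{\Pi'}$.

(b) Suppose that $\mathcal D\supseteq\mathcal R$ is maximal and irrelevant. By (2), $\pi_{\mathcal D}(\cdot|\Lambda_{ij})$ is a positive combination of the weights of triples with $z_i+z_j$ odd. Apply Lemma 3 to $A_{ij}\times C_i$ and to $A_{ji}\times C_j$. All these triples satisfy $z_i=\zeta_i$ and $z_j=\zeta_j$, where $\zeta_l:=\zeta_{\pi_{\mathcal D}}(C_l)$. So $\zeta_1,\zeta_2,\zeta_3$ are integers whose three pairwise sums are odd, which is impossible. □

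**Corollary 2.** *Let $|\mathcal X_1|\ge12$ and $|\mathcal X_2|\ge6$. Let $\mathbb E$ be a class that includes $\mathbb E^{fac}$ and whose members all have an irrelevant maximal extension. Then $\mathbb E$ is not finitely axiomatisable within the fully Archimedean sets. This applies to $\mathbb E^{fac}$, $\mathbb E^{ind}$ and $\mathbb E^{irr}$.*

For large $k$, the set in Theorem 4 is epistemically independent, satisfies (D) in both directions, and satisfies any prescribed $(\mathrm C_r)$. Its construction relies on zero lower probabilities. However, without full Archimedeanity, excluding them does not help.

**Proposition 2.** *Let $|\mathcal X_1|\ge12$ and $|\mathcal X_2|\ge7$. Neither $\mathbb E^{ind}$ nor $\mathbb E^{irr}$ is finitely axiomatisable within the coherent sets that induce the uniform linear prevision $U$.*

*Proof.* For a coherent set $\mathcal S$, put
$$\mathcal S^\circ:=\{f:U(f)>0\}\cup\{f\in\mathcal S:U(f)=0\}.$$
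This set is coherent, and all its conditional lower previsions are uniform. The operation commutes with intersections. It preserves maximality and independence, because $U(I_{x_1}h)$ has the sign of $U(h)$ for $h$ on $\mathcal X_2$, and similarly for columns.

Construct $\mathcal R$ as in Theorem 4, with a singleton block $\{e\}\subseteq\mathcal X_2$ whose layers come after all the others. By part (a), on any $k$ pairs $\mathcal R^\circ$ agrees with an independent envelope that induces $U$.

Let $\mathcal R^-$ be the result of the same construction on $\mathcal X_1\times(\mathcal X_2\setminus\{e\})$. Extend each gamble $f$ on this space to a gamble $Jf$ on $\Omega$ by
$$Jf(x_1,e):=-\sum_{x_2\ne e}f(x_1,x_2).$$
The map $J$ is linear and injective, and $U(Jf)=0$. Since the column of $e$ comes last, $J(\mathcal R^-)\subseteq\mathcal R^\circ$. Moreover, $J$ sends gambles of the second variable to gambles of the second variable, and $J(I_{x_1}h)=I_{x_1}Jh$.

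If an irrelevant maximal $\mathcal D$ included $\mathcal R^\circ$, then $J^{-1}(\mathcal D)$ would be an irrelevant maximal set including $\mathcal R^-$. This contradicts Theorem 4(b). □

In particular, full Archimedeanity cannot be dropped from Theorem 2(a).

## 6 Conclusions

For unconditional lower previsions on finite spaces, a violation of strong independence can always be exhibited with a bounded number of assessments. For sets of desirable gambles, Theorem 1 shows that failing to be an irrelevant or an independent envelope can still be exhibited with finitely many. But on the spaces of Theorem 4 there is no bound on how many are needed, and this remains true for models determined by their conditional lower previsions. No strengthening of dominance by universal axioms of bounded size can therefore give a characterisation there.

Our results do not exclude axioms that assert the existence of an auxiliary model, nor axioms stated in a richer language, such as that of choice functions [5].

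Three questions remain open. The threshold in Corollary 1 concerns fully Archimedean sets and the one-sided notion; we do not know whether the binary case is finitely axiomatisable within all coherent sets. We have not determined the smallest spaces on which the symmetric notions fail to be finitely axiomatisable. Finally, it would be useful to have a scheme like $(\mathrm C_r)$ for factorising envelopes beyond the case of Theorem 2(a).
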